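\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fl}{\mathfrak l}
\newcommand{\cham}{\overline{\mathfrak a^+}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Or}{\mathrm O}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
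\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{A Global Gradient Constraint for Variational Inference:\\
Symmetry, Majorization, Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational inference over a Lie group of transports when the base
distribution and the standardized target share a compact symmetry.
\citet{berthet} proved that the gradient of the Kullback--Leibler objective
then vanishes at the true parameter in every symmetry-breaking direction. That
point may nevertheless be a local maximum. We prove a constraint on the
gradient at \emph{every} parameter, for two classes of models of arbitrary
rank: translations of the symmetric part of any real reductive Lie algebra, and
the action of $\GL(d)$ on $d\times n$ matrices. The only shape assumption is
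that both densities decrease in the majorization order of the model. Neither
has to be elliptical or log-concave, or to have convex level sets. We show that
every $f$-divergence decreases along one explicit path to the symmetric
parameters. For strictly decreasing densities and $f''>0$, every critical point
and every local minimizer equals the true parameter up to the bias and
unidentifiable directions. We deduce global convergence of gradient flow after
gauge fixing, and exact recovery for positive definite and Kronecker-factored
families. The proof rests on an Anderson-type inequality for non-convex
invariant sets, obtained by integrating by parts on the orbits of the symmetry
group.
\end{abstract}

\section{Introduction}

Variational inference replaces a target distribution $p$ by the closest member
of a tractable family \citep{blei}. The family seldom contains $p$, so it is
important to know which parameters of $p$ survive the approximation.
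\citet{ms} showed that symmetry can protect the mean and the correlation
matrix, and \citet{berthet} gave a general explanation. In their framework a Lie
group $G$ transports a base $q_0$, the target is the transport of a density
$\tilde p$ by a true parameter $g^*$, and a compact group $H$ leaves both $q_0$
and $\tilde p$ invariant. Their main theorem is the gradient constraint
\begin{equation}\label{eq:source}
\nabla_G\cL(g^*)\in\fg^H ,
\end{equation}
where $\cL$ is the Kullback--Leibler (KL) objective and $\fg^H$ is the
$H$-fixed part of the Lie algebra of $G$.

The constraint \eqref{eq:source} concerns one derivative at one point. It does
not say that an optimizer will return $g^*$, and for a bimodal target it may
not. \citet[Section 7]{berthet} note that log-concavity settles the matter for
translations, and they ask for global uniqueness guarantees on non-abelian
groups. To our knowledge, the existing global guarantees for variational
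location and scale families assume convexity, or elliptical densities, or the
uniqueness of the minimizer itself.

We remove these assumptions for the symmetries that govern matrix-valued
parameters. An invariant density is then a function of several eigenvalues or
singular values, and we ask only that it decrease under majorization. We
construct a vector field $v:G\to\fg$, independent of the two densities and of
the divergence, such that
\begin{equation}\label{eq:global}
\ip{\nabla_G\cL(g^*g)}{v(g)}\ \ge\ 0\qquad\text{for all }g\in G .
\end{equation}
The field vanishes only on the bias and unidentifiable directions. Under strict
hypotheses the inequality is strict everywhere else.

\textbf{Main contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{An Anderson inequality without convexity}
(Theorem~\ref{thm:overlap}). The overlap of two invariant sets that are closed
downward for majorization grows as they are aligned along an explicit path.
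This holds for translations and for volume-preserving linear transports.
\item \textbf{A global gradient constraint} (Theorem~\ref{thm:main}). We prove
\eqref{eq:global} for every $f$-divergence, in a form that needs no smoothness
or moment assumption. In our setting it implies \eqref{eq:source}, and its
strict version excludes all symmetry-breaking critical points.
\item \textbf{Exact recovery}
(Corollaries~\ref{cor:flow}--\ref{cor:kron}). After gauge fixing, gradient flow
finds the true parameter from every initialization. Recovery extends to
distributions on positive definite matrices and, for global minimizers, to
Kronecker-factored families. Having a single mode is not enough
(Proposition~\ref{prop:counter}).
\end{enumerate}

\textbf{Organization.} Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:problem} defines the models, the order and the path.
Section~\ref{sec:orbits} proves three lemmas on orbits, which
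Section~\ref{sec:main} combines into the main results.
Section~\ref{sec:discussion} discusses their scope. Three technical arguments
are given in the Appendices.

\section{Related work}\label{sec:related}

\textbf{Anderson-type inequalities.} \citet{anderson} proved that the overlap
of two symmetric convex sets decreases as one is translated along a ray, and
\citet{mudholkar} extended this to convex sets invariant under other groups.
\citet{dasgupta} applied Anderson's theorem to matrix regions that are convex
in each column. Convexity was replaced by monotonicity in a group-induced order
by \citet{mo} for permutations, and by \citet{ep} for groups generated by
reflections. Their proofs pair each point with its mirror image. The eigenvalue
and singular value orders have a similar geometry \citep{eaton,lewis,lt}, but
the groups that induce them are not generated by reflections of the matrix
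space. Our orbit identities take the place of that pairing.

\textbf{Monotonicity in invariant multivariate analysis.} \citet{po} proved
unbiasedness of tests with monotone acceptance regions in Gaussian models.
\citet{tt} used Schur-concavity to prove uniqueness of robust location and
scatter functionals at non-elliptical distributions, with a loss that has
elliptical contours. \citet{mn} characterized the order we use through
spherical functions. In our inequality both functions are arbitrary decreasing
functions.

\textbf{Symmetry in variational inference.} Apart from \citet{berthet}, the
closest work is \citet{mrs}. They show that stationary points of strictly convex
$f$-divergences match the center and scatter when the base and the target are
both elliptical and strictly unimodal. Each density is then a function of one
radius, which is the rank-one case of our models. \citet{zv} allow multimodal
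targets for the forward KL and some $\alpha$-divergences, under convexity
conditions on the base. \citet{marks} treat arbitrary groups, assuming in their
general theorem that the minimizer is unique. The new difficulty in higher rank
is that the level sets of the two densities are neither convex nor nested.

\section{Problem description}\label{sec:problem}

\subsection{Transport variational inference with symmetry}

We use the notation of \citet{berthet}. The family is $q_g=g_\sharp q_0$ for
$g\in G$, and the target is $p=g^*_\sharp\tilde p$. For a convex
$f:(0,\infty)\to\R$ with $f(1)=0$, let $D_f(q\|p)=\int p\,f(q/p)\in[0,\infty]$,
with the usual limiting conventions where a density vanishes. The choice
$f(s)=s\log s$ gives $\KL(q\|p)$. Set
\[
\cL(g)=D_f(q_g\|p),\qquad J(g)=\cL(g^*g)=D_f(q_g\|\tilde p).
\]
Gradients are left-trivialized, so that $\ip{\nabla_G\cL(g)}{\eta}$ is the
derivative of $\cL(g\exp(t\eta))$ at $t=0$. The velocity field of $\eta\in\fg$
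on the sample space $\cX$ is $V_\eta$. We write $N=G\cap H$, and $G^H$ for the
transports that commute with $H$. The symmetry-breaking subspace $\fg^\perp$ is
the orthogonal complement of the Lie algebras of these two groups. Matrices
carry the inner product $\tr(X^\top Y)$, and densities are taken with respect
to Lebesgue measure.

\begin{definition}[Location model]\label{def:loc}
Let $\fl$ be a Lie algebra of real matrices closed under transposition. Let
$\fk$ and $\fp$ be its skew-symmetric and symmetric elements, and assume
$[\fk,\fp]\neq0$. The sample space is $\cX=\fp$. The group $G=(\fp,+)$ acts by
translation, and $H$ is generated by the maps $x\mapsto e^Rxe^{-R}$ with
$R\in\fk$.
\end{definition}

We recall the standard structure theory \citep{helgason,knapp}. Fix a maximal
abelian subspace $\fa\subset\fp$ and a system of positive restricted roots
$\alpha$, viewed as vectors in $\fa$. \emph{Sums over $\alpha$ run over the
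positive roots, repeated according to multiplicity.} Let $\fa_0$ be their span,
and let $\fa^+=\{b\in\fa:\ip\alpha b>0\text{ for all }\alpha\}$ be the open
Weyl chamber.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $H$ is compact and connected. The orbit of $x$ meets $\fa$ in a finite
set, and meets $\cham$ in exactly one point $\lambda(x)$. The map $\lambda$ is
$1$-Lipschitz. The $H$-fixed vectors form the orthogonal complement of $\fa_0$
in $\fa$.
\item There are an orthonormal basis $(S_\alpha)$ of $\fp\cap\fa^\perp$ and an
orthonormal family $(R_\alpha)$ in $\fk$ such that, for $b\in\fa$,
\[
[b,S_\alpha]=\ip\alpha bR_\alpha,\qquad [b,R_\alpha]=\ip\alpha bS_\alpha,
\qquad [R_\alpha,S_\alpha]=\alpha .
\]
\item The chamber is cut out by the simple roots. The reflection in a simple
root $\beta$ permutes the positive roots that are not multiples of $\beta$, and
preserves multiplicities.
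\end{enumerate}
We write $x_\alpha=\ip{S_\alpha}x$, and $\bar x$ for the orthogonal projection
of $x$ onto the fixed vectors. A point $x$ is \emph{regular} if
$\lambda(x)\in\fa^+$, and its \emph{normal form} is $a=\lambda(x)$.

\begin{definition}[Scale model]\label{def:scale}
Let $d\ge2$, $n\ge1$ and $\cX=\R^{d\times n}$. The group $G=\GL(d)$ acts by
$x\mapsto Ax$, and $H=\Or(d)\times\Or(n)$ acts by $x\mapsto U_1xU_2^\top$.
\end{definition}

Here $N=\Or(d)$, and $G^H$ consists of the scalar matrices. Let $r=\min(d,n)$,
let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $x$, and put
$\lambda(x)=(\sigma_1\cdots\sigma_k)_{k\le r}$. A point is \emph{regular} if
$\sigma_1>\dots>\sigma_r>0$. Its \emph{normal form} $a$ is the $d\times n$
matrix with upper left block $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ and zeros
elsewhere.

In both models $\lambda$ is locally Lipschitz and separates orbits. The regular
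points form an open set of full measure on which $\lambda$ is a smooth
submersion. Lebesgue measure is the image of $\varpi(\mathrm da)\ud h$ under
$(a,h)\mapsto h^{-1}\cdot a$, where $\mathrm dh$ is the Haar probability on $H$
and $\varpi$ is the image of Lebesgue measure under the normal form map.

\subsection{Unimodality}

\begin{definition}[Order and unimodality]\label{def:unimodal}
Write $x\preceq x'$ if $\lambda(x')-\lambda(x)\in\Gamma$. In the location model,
$\Gamma$ is the cone generated by the positive roots. In the scale model,
$\Gamma=\R_+^r$ if $r<d$, and $\Gamma=\R_+^{d-1}\times\{0\}$ if $r=d$. A Borel
function $u:\cX\to[0,\infty]$ that is finite almost everywhere is
\emph{unimodal} if $x\preceq x'$ implies $u(x)\ge u(x')$.
\end{definition}

Unimodal functions are $H$-invariant. In the location model, $x\preceq x'$ means
that $x$ lies in the convex hull of the orbit of $x'$ \citep{kostant}. In the
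scale model the order is log-majorization of singular values, in its weak form
when $n<d$.

Suppose that a unimodal $u$ is differentiable at a regular point $x$ with normal
form $a$. We define its \emph{score} $\xi=\xi^u(x)$ as follows. The
inequalities come from differentiating along the order.
\begin{equation}\label{eq:score}
\begin{aligned}
&\text{Location:}&&\xi=-\nabla u(a)\in\fa,&&\ip\alpha\xi\ge0\text{ for all }\alpha.\\
&\text{Scale:}&&\xi_i=-\sigma_i\,\partial u/\partial\sigma_i,&&
\xi_1\ge\dots\ge\xi_r,\text{ and }\xi_r\ge0\text{ if }r<d .
\end{aligned}
\end{equation}
The score is \emph{strict} if all these inequalities are strict. We call $u$
\emph{almost $C^1$} if it is $C^1$ on an open invariant set $\Omega$ of regular
points with null complement. It is \emph{strictly unimodal} if, in addition, its
score is strict on $\Omega$.

\paragraph{Guiding examples.} Every invariant density with convex superlevel
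sets is unimodal. Unlike that class, the unimodal class is closed under mixtures
and products.
\begin{enumerate}[leftmargin=*]
\item \textbf{Symmetric matrix location} ($\fl=\mathfrak{gl}(d)$). Unimodal
means Schur-concave in the eigenvalues. Finite mixtures of densities
proportional to $\exp(-\tr\phi(x))$, with $\phi$ strictly convex and $C^1$, are
strictly unimodal. Level sets can be far from convex. For instance, the
indicator of $\{\lambda_{\max}\le1\}\cup\{\lambda_{\min}\ge-1\}$ is unimodal,
and for $d=3$ this set meets the traceless diagonal matrices in a six-pointed
star.
\item \textbf{Rectangular matrix location} ($\fl=\mathfrak{so}(d,n)$). Here
$\fp\cong\R^{d\times n}$, and any density that decreases under weak majorization
of singular values is unimodal. The case $n=1$ is the Euclidean example of
\citet{berthet}. Other choices of $\fl$ give Hermitian or skew-symmetric
matrices.
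\item \textbf{Matrix-variate scale.} The matrix normal density, the matrix $t$
densities proportional to $\det(I+xx^\top)^{-\nu}$, and their finite mixtures
are strictly unimodal. The case $n=1$ is the covariance example of
\citet{berthet}.
\end{enumerate}

\subsection{The shrinkage path}

\begin{definition}[Shrinkage path and field]\label{def:path}
Let $t\in[0,1]$. For $g=\mu$ in the location model, set
\[
g_t=\bar\mu+t(\mu-\bar\mu),\qquad v(g)=\mu-\bar\mu .
\]
For $g=A$ in the scale model, let $Q=A^\top A$, $M_t=tI+(1-t)Q$ and
$c_t=(\det M_t)^{1/(2d)}$, and set
\[
g_t=c_tAM_t^{-1/2},\qquad v(g)=Q-\tfrac1d(\tr Q)I .
\]
\end{definition}

In both models $v(g)\in\fg^\perp$, and $v(g)=0$ exactly when $g\in G^HN$. The
path joins $g_0\in G^HN$ to $g_1=g$, and the Jacobian of $g_t$ does not depend on
$t$. In the scale model $(g_tg_t^\top)^{-1}$ is proportional to
$t(AA^\top)^{-1}+(1-t)I$, so the path shrinks the precision matrix linearly
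toward the true one. For $t>0$ its left-trivialized velocity is
\begin{equation}\label{eq:velocity}
g_t^{-1}\dot g_t=\kappa_t\,v(g_t),\qquad
\kappa_t=\frac1t\ \text{(location)},\qquad
\kappa_t=\frac1{2tc_t^2}\ \text{(scale)} .
\end{equation}
To check the scale case, note that
$g_t^{-1}\dot g_t=(\dot c_t/c_t)I-\frac12(I-Q)M_t^{-1}$ and $I-Q=(M_t-Q)/t$. The
velocity therefore differs from $QM_t^{-1}/(2t)=\kappa_tg_t^\top g_t$ by a scalar
matrix. It is traceless because $\det g_t$ is constant.

\section{Integration by parts on the orbits}\label{sec:orbits}

The lemmas of this section are stated in the setting of
Definition~\ref{def:loc}. For the scale model we apply them to
$\fl=\mathfrak{gl}(k)$. There $\fa$ consists of the diagonal matrices, the
positive roots are $e_i-e_j$ for $i<j$, and $S_\alpha,R_\alpha$ are
$(E_{ij}\pm E_{ji})/\sqrt2$. The first lemma is the usual integration by parts
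for Haar measure.

\begin{lemma}[Stein identity on an orbit]\label{lem:stein}
Let $Y$ be uniform on an $H$-orbit in $\fp$, and let $F$ be Lipschitz on this
orbit. Let $L_\alpha$ denote differentiation along the vector field
$[R_\alpha,Y]$. Then
\[
\E[\ip\alpha YF(Y)]=\E[Y_\alpha\,L_\alpha F(Y)] .
\]
\end{lemma}

\begin{proof}
The flow of the field preserves the law of $Y$, so $\E[L_\alpha(Y_\alpha F)]=0$.
By (F2), we have
$L_\alpha Y_\alpha=\ip{S_\alpha}{[R_\alpha,Y]}=-\ip{[R_\alpha,S_\alpha]}Y=-\ip\alpha Y$.
\end{proof}

A score is a nonnegative combination of roots in many ways. The individual terms
$Y_\alpha L_\alpha F$ have no fixed sign, so the choice of combination matters.
The next lemma supplies one for which the sum will have a sign. The cubic form
in its proof is familiar from solutions of the WDVV equations \citep{veselov};
we use no result from that theory.

\begin{lemma}[Square roots in the Weyl chamber]\label{lem:root}
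Let $b\in\fa^+$ and $\xi\in\fa_0\cap\cham$. There is
$\zeta=\zeta(b,\xi)\in\fa_0\cap\cham$, continuous in $(b,\xi)$, such that
\[
\xi=\sum_\alpha\frac{\ip\alpha\zeta^2}{\ip\alpha b}\,\alpha .
\]
If $\xi\in\fa^+$, then $\zeta\in\fa^+$.
\end{lemma}

\begin{proof}
On the cone $\fa_0\cap\cham$, the function
\[
\zeta\longmapsto\frac13\sum_\alpha\frac{\ip\alpha\zeta^3}{\ip\alpha b}-\ip\xi\zeta
\]
is strictly convex, and coercive locally uniformly in $(b,\xi)$. It thus has a
unique minimizer $\zeta$, which depends continuously on $(b,\xi)$. Put
$\Xi=\sum_\alpha\ip\alpha\zeta^2\alpha/\ip\alpha b$. The Karush--Kuhn--Tucker
conditions give
\[
\Xi-\xi=\sum_{\beta\text{ simple}}\nu_\beta\beta,\qquad
\nu_\beta\ge0,\qquad\nu_\beta\ip\beta\zeta=0 .
\]
Let $\beta$ be a simple root with $\ip\beta\zeta=0$. Multiples of $\beta$
contribute nothing to $\Xi$. For any other positive root $\alpha$, let $\alpha'$
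be its reflection in $\beta$. Then $\ip{\alpha'}\zeta=\ip\alpha\zeta$ and
$\ip{\alpha'}\beta=-\ip\alpha\beta$, while $\ip{\alpha-\alpha'}b$ has the sign of
$\ip\alpha\beta$. By (F3), summing over these roots,
\begin{equation}\label{eq:wall}
\ip\Xi\beta=\frac12\sum\ip\alpha\zeta^2\ip\alpha\beta
\Big(\frac1{\ip\alpha b}-\frac1{\ip{\alpha'}b}\Big)\le0 .
\end{equation}
Since $\ip\xi\beta\ge0$, we obtain
$\|\Xi-\xi\|^2=\sum_\beta\nu_\beta\ip{\Xi-\xi}\beta\le0$. Hence $\Xi=\xi$. If
$\xi\in\fa^+$, then \eqref{eq:wall} rules out $\ip\beta\zeta=0$ for every simple
root $\beta$.
\end{proof}

The sign will come from the following computation, which is of the kind that
underlies double-bracket flows \citep{brockett}.

\begin{lemma}[Commutators in a common chamber]\label{lem:comm}
Let $Z=h\cdot z$ and $P=h\cdot\pi$, with $h\in H$ and $z,\pi\in\cham$. For every
$\zeta\in\fa$,
\[
\ip{[\zeta,Z]}{[\zeta,P]}=\sum_\alpha\ip\alpha\zeta^2Z_\alpha P_\alpha\ \ge\ 0 .
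\]
If $z,\pi,\zeta\in\fa^+$, equality to zero forces $Z\in\fa$.
\end{lemma}

\begin{proof}
The identity follows from (F2). Put $\zeta'=h^{-1}\cdot\zeta$. Conjugation by an
orthogonal matrix preserves brackets and inner products, so the same quantity
equals
\[
\ip{[z,\zeta']}{[\pi,\zeta']}=\sum_\alpha\ip\alpha z\ip\alpha\pi(\zeta'_\alpha)^2\ge0 .
\]
If it vanishes and $z,\pi\in\fa^+$, then $\zeta'\in\fa$, and so $[\zeta,Z]=0$.
When $\zeta\in\fa^+$, (F2) then gives $Z_\alpha=0$ for all $\alpha$.
\end{proof}

\section{Main results: overlap inequality, global gradient constraint, and exact
recovery}\label{sec:main}

For unimodal functions $u$ and $w$, define the \emph{overlap}
\[
C_{u,w}(g)=\int_{\cX}u(x)\,w(g\cdot x)\ud x .
\]
We compute its derivative along the path one orbit at a time. Throughout,
$x=h^{-1}\cdot a$ with $a$ in normal form. In each model we define a quantity
$\Lambda(a,h,g)$ when $x$ and $g\cdot x$ are regular, $u$ is differentiable at
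$x$, and $w$ is differentiable at $g\cdot x$. Elsewhere we set $\Lambda=0$. We
then prove two properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $\Lambda\ge0$. If $v(g)\ne0$, there is a null set of $h$ outside which
$\Lambda>0$ whenever $\xi^u(x)$ and $\xi^w(g\cdot x)$ are both strict.
\item If $u$ and $w$ are Lipschitz, then for every $g$ and $\varpi$-almost every
$a$,
\[
\int_H\ip{-\nabla u(x)}{V_{v(g)}(x)}\,w(g\cdot x)\ud h=-\int_H\Lambda(a,h,g)\ud h .
\]
\end{enumerate}
In (P2), the theorems of Rademacher and Fubini show that, for almost every $a$,
the conditions defining $\Lambda$ hold for almost every $h$. We fix such an $a$
in the proofs.

\subsection{Warm-up: the orbit identity for translation families}

For $g=\mu$, put $Y=h\cdot\mu$, $Z=a+Y$ and $P=-\nabla w(Z)$. With
$\xi=\xi^u(x)$ and $\zeta=\zeta(a,\xi-\bar\xi)$, define
\[
\Lambda(a,h,g)=\ip{[\zeta,Z]}{[\zeta,P]} .
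\]

\begin{proposition}[Orbit identity, location model]\label{prop:loc}
Properties \textup{(P1)} and \textup{(P2)} hold in the location model.
\end{proposition}

\begin{proof}
Write $Z=h'\cdot\lambda(Z)$. Invariance of $w$ gives $P=h'\cdot\xi^w(Z)$, so
$\Lambda\ge0$ by \eqref{eq:score} and Lemma~\ref{lem:comm}. If both scores are
strict and $\Lambda=0$, Lemmas~\ref{lem:root} and~\ref{lem:comm} give $Y\in\fa$.
When $\mu\ne\bar\mu$, the orbit of $\mu$ has positive dimension and meets $\fa$ in
a finite set. This proves (P1).

For (P2), let $F(Y)=w(a+Y)=w(g\cdot x)$. We have
$\ip{-\nabla u(x)}{\mu-\bar\mu}=\ip{\xi-\bar\xi}Y$. Invariance of $w$ also gives
$\ip P{[R_\alpha,Z]}=0$, and therefore
\[
L_\alpha F=-\ip P{[R_\alpha,Z-a]}=\ip P{[R_\alpha,a]}=-\ip\alpha aP_\alpha .
\]
Since $Y_\alpha=Z_\alpha$, Lemmas~\ref{lem:root} and~\ref{lem:stein} yield
\[
\E[\ip{\xi-\bar\xi}YF]
=\sum_\alpha\frac{\ip\alpha\zeta^2}{\ip\alpha a}\E[Y_\alpha L_\alpha F]
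=-\E\sum_\alpha\ip\alpha\zeta^2Z_\alpha P_\alpha=-\E\Lambda .\qedhere
\]
\end{proof}

\subsection{The orbit identity for the general linear group}

For $g=A$ and $h=(U_1,U_2)$, put $Y=U_1A^\top AU_1^\top$. Let $Y_{[r]}$ be its
upper left $r\times r$ block, and let $y_j=(Y_{1j},\dots,Y_{rj})^\top$ for $j>r$.
The eigenvalues of
\[
Z=\Sigma Y_{[r]}\Sigma
\]
are the squared singular values of $Ax$. Hence $w(Ax)=W(Z)$ for a
conjugation-invariant function $W$ on positive definite $r\times r$ matrices,
which is locally Lipschitz if $w$ is Lipschitz. The matrix $P=-2Z\nabla W(Z)$ is
symmetric. In an eigenbasis of $Z$ ordered by decreasing eigenvalue, it is
diagonal with entries $\xi^w_i(Ax)$.

Let $\xi=\xi^u(x)$ and $m=\frac1r\sum_i\xi_i$. The numbers
$b_i=-\sigma_i^{-2}$ are strictly decreasing, so Lemma~\ref{lem:root} for
$\mathfrak{gl}(r)$ provides the diagonal matrix $\zeta=\zeta(b,\xi-m\mathbf1)$.
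We take $\zeta=0$ if $r=1$. Define
\[
\Lambda(a,h,g)=\frac12\ip{[\zeta,Z]}{[\zeta,P]}
+\frac md\sum_{j=r+1}^d(\Sigma y_j)^\top Z^{-1}P\,(\Sigma y_j) .
\]

\begin{proposition}[Orbit identity, scale model]\label{prop:scale}
Properties \textup{(P1)} and \textup{(P2)} hold in the scale model.
\end{proposition}

\begin{proof}
The first term of $\Lambda$ is nonnegative by Lemma~\ref{lem:comm}. The second is
present only if $r<d$. In that case \eqref{eq:score} shows that $m\ge0$ and that
$Z^{-1}P$ is positive semidefinite. If both scores are strict and $\Lambda=0$,
then $Z$ is diagonal and every $y_j$ vanishes. Thus $U_1^\top e_1$ is an
eigenvector of $A^\top A$, which is a null event unless $A^\top A$ is scalar.
This proves (P1).

For (P2), the matrix $\nabla u(a)$ is diagonal with entries
$\partial u/\partial\sigma_i$. Consequently
\[
\ip{-\nabla u(x)}{v(g)x}=\sum_{i\le r}\xi_i\Big(Y_{ii}-\frac{\tr Y}d\Big)
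=\sum_{i\le r,\ i<j\le d}c_{ij}(Y_{ii}-Y_{jj}),
\]
where $c_{ij}=(\zeta_i-\zeta_j)^2/(b_i-b_j)$ for $j\le r$, and $c_{ij}=m/d$ for
$j>r$. The second equality uses Lemma~\ref{lem:root} and the identity
$\sum_{i\le r<j}(Y_{ii}-Y_{jj})=d\tr Y_{[r]}-r\tr Y$. Let
$F(Y)=W(\Sigma Y_{[r]}\Sigma)$. By Lemma~\ref{lem:stein} for $\mathfrak{gl}(d)$,
the left side of (P2) equals
\begin{equation}\label{eq:stein-scale}
\sum_{i\le r,\ i<j\le d}c_{ij}\,\E[Y_{ij}L_{ij}F],
\end{equation}
where $L_{ij}$ differentiates along $[E_{ij}-E_{ji},Y]$. The gradient $\nabla F$
has upper left block $-\frac12\Sigma Z^{-1}P\Sigma$ and zeros elsewhere, and
\[
L_{ij}F=\tr\big(\nabla F\,[E_{ij}-E_{ji},Y]\big)
=2\big((Y\nabla F)_{ji}-(Y\nabla F)_{ij}\big).
\]
The upper left block of $Y\nabla F$ is $-\frac12\Sigma^{-1}P\Sigma$. For
$i<j\le r$, this gives
\[
Y_{ij}L_{ij}F=-\frac{Z_{ij}}{\sigma_i\sigma_j}
\Big(\frac{\sigma_i}{\sigma_j}-\frac{\sigma_j}{\sigma_i}\Big)P_{ij}
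=-(b_i-b_j)Z_{ij}P_{ij} .
\]
With the weights $c_{ij}$, these terms add up to
$-\frac12\ip{[\zeta,Z]}{[\zeta,P]}$. For $j>r$, column $j$ of $Y\nabla F$
vanishes, so
\[
\sum_{i\le r}Y_{ij}L_{ij}F=2\,y_j^\top(\nabla F)_{[r]}\,y_j
=-(\Sigma y_j)^\top Z^{-1}P\,(\Sigma y_j).
\]
Thus \eqref{eq:stein-scale} equals $-\E\Lambda$.
\end{proof}

\subsection{The overlap inequality and the global gradient constraint}

From now on the two models are treated together. Put
$\cE_{u,w}(g)=\iint\Lambda(a,h,g)\ud h\,\varpi(\mathrm da)\in[0,\infty]$.

\begin{theorem}[Anderson inequality without convexity]\label{thm:overlap}
Let $u$ and $w$ be unimodal, let $g\in G$, and let $0\le t\le t'\le1$. Then
$C_{u,w}(g_t)\ge C_{u,w}(g_{t'})$. If $u$ and $w$ are also almost $C^1$, then
\begin{equation}\label{eq:overlap}
C_{u,w}(g_t)\ \ge\ C_{u,w}(g_{t'})+\int_t^{t'}\kappa_s\,\cE_{u,w}(g_s)\ud s .
\end{equation}
\end{theorem}

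\begin{proof}
Suppose first that $u$ and $w$ are Lipschitz with compact support. Then
$s\mapsto C_{u,w}(g_s)$ is Lipschitz on $[0,1]$. The map $g_{s'}^{-1}g_s$
preserves volume, so
\[
C_{u,w}(g_{s'})=\int u(g_{s'}^{-1}g_s\cdot x)\,w(g_s\cdot x)\ud x .
\]
Differentiate at $s'=s>0$ by dominated convergence. By \eqref{eq:velocity} and
(P2),
\[
\frac{\mathrm d}{\mathrm ds}C_{u,w}(g_s)
=\kappa_s\int\ip{-\nabla u(x)}{V_{v(g_s)}(x)}\,w(g_s\cdot x)\ud x
=-\kappa_s\,\cE_{u,w}(g_s).
\]
Hence \eqref{eq:overlap} holds with equality for such functions.
Appendix~\ref{app:approx} deduces both assertions by an approximation that
preserves unimodality.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Global gradient constraint]\label{thm:main}
In the location model or the scale model, let $q_0$ and $\tilde p$ be unimodal
densities.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
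\item For every $f$-divergence and every $g\in G$, the function
$t\mapsto\cL(g^*g_t)$ is nondecreasing on $[0,1]$. In particular,
\[
\inf_G\cL=\inf_{g^*G^H}\cL,\qquad\text{and}\qquad
\ip{\nabla_G\cL(g^*g)}{v(g)}\ge0
\]
wherever $\cL$ is differentiable.
\item Suppose that $q_0$ and $\tilde p$ are strictly unimodal, and that $f$ is
$C^2$ with $f''>0$. If $g\notin G^HN$ and $\cL(g^*g)<\infty$, then
\[
\liminf_{t\uparrow1}\frac{\cL(g^*g)-\cL(g^*g_t)}{1-t}>0 .
\]
Hence every critical point of $\cL$, and every local minimizer with finite value,
lies in $g^*G^HN$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Divergences as mixtures of overlaps.} We use a classical
representation of $f$-divergences \citep[see][]{lv}. Subtracting a multiple of
$s-1$ from $f$, we may assume $f'_+(1)=0$. With $f''$ understood as a measure,
Taylor's formula gives, for numbers $p,q\ge0$,
\[
p\,f(q/p)=\int_{(0,1]}(sp-q)_+\,f''(\mathrm ds)+\int_{(1,\infty)}(q-sp)_+\,f''(\mathrm ds).
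\]
Let $\tau$ be the constant absolute Jacobian of $g$. For $y,z>0$, put
\[
C_{y,z}(g)=\vol\{x:q_0(x)>y,\ \tilde p(g\cdot x)>z\}<\infty .
\]
A change of variables and the layer-cake formula show that
\[
\int\min(q_g,s\tilde p)=\int\min\big(q_0(x),s\tau\tilde p(g\cdot x)\big)\ud x
=\int_0^\infty C_{y,y/(s\tau)}(g)\ud y .
\]
By Tonelli's theorem,
\begin{equation}\label{eq:rep}
J(g)=\int_{(0,\infty)}\Big[\min(1,s)-\int_0^\infty C_{y,y/(s\tau)}(g)\ud y\Big]
f''(\mathrm ds),
\end{equation}
and the bracket is nonnegative.

\textbf{Step 2: Monotonicity.} The indicators of $\{q_0>y\}$ and $\{\tilde p>z\}$
are unimodal, and $\tau$ is constant along the path. By
Theorem~\ref{thm:overlap}, each $C_{y,z}(g_t)$ is nonincreasing in $t$. So
$J(g_t)$ is nondecreasing. The rest of (i) follows from \eqref{eq:velocity}, from
$g_0\in G^HN$, and from the right invariance of $J$ under $N$.

\textbf{Step 3: Strictness.} Under the hypotheses of (ii), substitute
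$z=y/(s\tau)$ in \eqref{eq:rep} to get
\begin{equation}\label{eq:diff}
J(g)-J(g_t)=\int_0^\infty\!\!\int_0^\infty\big[C_{y,z}(g_t)-C_{y,z}(g)\big]\,
\frac y{\tau z^2}f''\Big(\frac y{\tau z}\Big)\ud y\ud z .
\end{equation}
The bracket is nonnegative, and the weight is positive and continuous. Take a
common set $\Omega$ for the two densities, and a point
$x_0\in\Omega\cap g^{-1}\Omega$. The numbers $q_0(x_0)$ and $\tilde p(g\cdot x_0)$
are positive, because a nonnegative function cannot vanish where its gradient is
nonzero. Choose a continuous $\theta\ge0$ with compact support in $(0,\infty)$
that is positive at both numbers. Scale it so that $\theta(y)\theta(z)$ is at
most the weight in \eqref{eq:diff}.

Let $\Theta(y)=\int_0^y\theta$, $u=\Theta(q_0)$ and $w=\Theta(\tilde p)$. These
functions are unimodal, almost $C^1$, bounded and integrable, and
$C_{u,w}=\iint C_{y,z}\,\theta(y)\theta(z)\ud y\ud z$. By \eqref{eq:diff} and
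\eqref{eq:overlap},
\begin{equation}\label{eq:lower}
J(g)-J(g_t)\ \ge\ C_{u,w}(g_t)-C_{u,w}(g)\ \ge\ \int_t^1\kappa_s\,\cE_{u,w}(g_s)\ud s .
\end{equation}
The scores $\xi^u(x)$ and $\xi^w(g\cdot x)$ are strict for $x$ near $x_0$, so
$\cE_{u,w}(g)>0$ by (P1). Almost every $x$ lies in $\Omega\cap g^{-1}\Omega$, and
for such $x$ the function $s\mapsto\Lambda(a,h,g_s)$ is continuous at $s=1$.
Fatou's lemma gives $\liminf_{s\uparrow1}\cE_{u,w}(g_s)\ge\cE_{u,w}(g)>0$.
Dividing \eqref{eq:lower} by $1-t$ proves (ii).
\end{proof}

\textbf{Remark (Comparison with the first-order constraint).} If
$g=\exp(\eta)$ with $\eta\in\fg^\perp$, then $g_0$ is the identity. Part (i) thus
gives
\[
\cL(g^*\exp\eta)\ge\cL(g^*)\qquad\text{for every }\eta\in\fg^\perp .
\]
Differentiating at $\eta=0$, and using that $\cL$ is constant on cosets of $N$,
recovers \eqref{eq:source}. Part (ii) supplies a converse. In the location model,
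every critical point has $\mu-\bar\mu=\mu^*-\overline{\mu^*}$, and it equals
$\mu^*$ if $H$ fixes no nonzero vector. In the scale model, every critical point
has $AA^\top$ proportional to $A^*(A^*)^\top$. The remaining factor in $G^H$
cannot be removed, since it can be absorbed into $\tilde p$ without affecting
unimodality.

\subsection{Consequences for exact recovery}

Following \citet{berthet}, one can remove the bias directions by passing to the
subgroup $G_0=\fg^\perp$ in the location model, or $G_0=\SL(d)$ in the scale
model.

\begin{corollary}[Global convergence after gauge fixing]\label{cor:flow}
Assume the hypotheses of Theorem~\ref{thm:main}\textup{(ii)}. Restrict $\cL$ to a
coset of $G_0$ on which it is finite and $C^1$. The critical points of the
restriction are exactly the points of the coset that lie in $g^*G^HN$. They
define a single distribution, they are the global minimizers on the coset, and
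every trajectory of the gradient flow converges to this set.
\end{corollary}

\begin{proof}
After multiplying $g^*$ on the right by an element of $G^HN$, we may assume that
the coset is $g^*G_0$. The set $G_0\cap G^HN$ is $\{0\}$ or $\SO(d)$, and
shrinkage paths from $G_0$ stay in $G_0$. Theorem~\ref{thm:main} therefore gives
all claims but the last. Let $\mathcal V(g)=\frac12\|g\|^2$ on $G_0$. This
function has compact sublevel sets, its gradient on $G_0$ is $v(g)$, and its
minimizers form $G_0\cap G^HN$. Along the gradient flow of $J$, its derivative is
$-\ip{\nabla_{G_0}J}v$. This is continuous and negative off the minimizers, so it
is bounded away from zero on each compact set
$\{\min\mathcal V+\epsilon\le\mathcal V\le c\}$. Hence $\mathcal V$ decreases to
its minimum.
\end{proof}

Next, let $\GL(d)$ act on the cone $\mathrm{SPD}(d)$ by $S\mapsto ASA^\top$, and
take densities with respect to the invariant measure
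$(\det S)^{-(d+1)/2}\ud S$. Call a density $\rho$ unimodal if it is a
Schur-concave function of the log-eigenvalues $\ell_1\ge\dots\ge\ell_d$. Call it
strictly unimodal if, where the $\ell_i$ are distinct, it is also $C^1$ with
$\partial\rho/\partial\ell_1<\dots<\partial\rho/\partial\ell_d$.

\begin{corollary}[Positive definite matrices]\label{cor:spd}
Theorem~\ref{thm:main} and Corollary~\ref{cor:flow} hold on $\mathrm{SPD}(d)$,
with the path and field of the scale model.
\end{corollary}

\begin{proof}
Lift $S\sim\rho$ to $x=S^{1/2}O$, with $O$ uniform on $\Or(d)$ and independent of
$S$. The lift has Lebesgue density proportional to $\rho(xx^\top)|\det x|^{-d}$
\citep[Chapter 2]{muirhead}, which we set to zero on singular matrices. It is
unimodal, or strictly unimodal, in the scale model with $n=d$ whenever $\rho$ is.
Lifting commutes with the action of $\GL(d)$ on distributions. It preserves
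likelihood ratios, and hence all $f$-divergences.
\end{proof}

The unimodal class on $\mathrm{SPD}(d)$ contains every $\Or(d)$-invariant density
with geodesically convex superlevel sets. The strictly unimodal class contains
the standard Wishart, inverse Wishart and matrix $F$ densities, the Riemannian
Gaussians $\exp(-\gamma\sum_i\ell_i^2)$ of \citet{said}, and all their finite
mixtures. Any of these can serve as the base for any other.

Global optimality also extends to the larger group that transports rows and
columns together. The proof is in Appendix~\ref{app:kron}.

\begin{corollary}[Kronecker-factored families]\label{cor:kron}
Let $2\le n\le d$, and let $q_0$ and $\tilde p$ be unimodal in the scale model.
Let $q_{A,B}$ be the image of $q_0$ under $x\mapsto AxB^\top$, with $A\in\GL(d)$
and $B\in\GL(n)$. Put $c=|\det A|^{1/d}|\det B|^{1/n}$. For every $f$-divergence,
\[
D_f(q_{A,B}\|\tilde p)\ \ge\ D_f(q_{cI,I}\|\tilde p).
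\]
Under the hypotheses of Theorem~\ref{thm:main}\textup{(ii)}, equality at a finite
value forces both $AA^\top$ and $BB^\top$ to be scalar. Global minimizers with
finite value therefore recover both Kronecker factors up to scale.
\end{corollary}

Finally, in rank one, unimodality amounts to decrease along rays. In higher rank
that weaker property does not suffice, as we show in Appendix~\ref{app:counter}.

\begin{proposition}[A single mode is not enough]\label{prop:counter}
On the traceless symmetric $3\times3$ matrices there are positive invariant $C^1$
densities $q_0$ and $\tilde p$, strictly decreasing along every ray from the
origin, for which $\mu^*$ is a strict local maximum of $\KL(q_\mu\|p)$.
\end{proposition}

\section{Discussion and future directions}\label{sec:discussion}

\paragraph{From stationarity to global recovery.} For the models studied here,
Theorem~\ref{thm:main} upgrades the gradient constraint of \citet{berthet} from
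one point to the whole group, and locates all critical points. For $\GL(d)$ it
provides the non-abelian uniqueness guarantee that they ask for. It does so
without geodesic convexity of the objective, which is unavailable for bounded
divergences such as the squared Hellinger distance.

\paragraph{Scope.} The first-order constraint holds for every pair $(G,H)$ and
needs no shape assumption. Our stronger conclusion is proved only for the models
above, and Proposition~\ref{prop:counter} shows that it requires a condition
relating different rays. We treat location and matrix scale separately, whereas
\citet{mrs} treat them jointly in the elliptical case. A scalar scale parameter
can be added to the location model by applying the theorem to each rescaled
base. For Kronecker-factored families we identify the global minimizers, but not
all critical points.

\paragraph{Further extensions.} It would be natural to prove
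Theorem~\ref{thm:overlap} on every symmetric space of noncompact type. The lemmas
of Section~\ref{sec:orbits} hold for all root systems. The step particular to
$\GL(d)$ is the linear dependence of $Z$ on $Y$ in
Proposition~\ref{prop:scale}, and we do not know a substitute in general.

\appendix

\section{Completion of the proof of Theorem~\ref{thm:overlap}}\label{app:approx}

\textbf{Step 1: Lipschitz envelopes.} Let $K\subset\cX$ be a nonempty compact set
such that $u|_K$ and $w|_K$ are finite and continuous. For $L\ge1$, put
\[
\delta(x,x')=\operatorname{dist}\big(\lambda(x')-\lambda(x),\Gamma\big),\qquad
u_{K,L}(x)=\max_{x'\in K}\big(u(x')-L\,\delta(x,x')\big)_+ ,
\]
and define $w_{K,L}$ likewise. Since $\Gamma$ is a convex cone, $\delta(x,x')$ is
nondecreasing in $x$ for the order. So $u_{K,L}$ is unimodal and locally
Lipschitz.

Its support is bounded uniformly in $L$. Indeed, if $u_{K,L}(x)>0$, then
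$\delta(x,x')\le\max_Ku$ for some $x'\in K$. In the scale model,
$\sigma_1(x)\le\sigma_1(x')+\delta(x,x')$. In the location model, $\lambda(x)$ has
nonnegative inner product with every element of $\Gamma$, which gives
$\|x\|\le\|x'\|+\delta(x,x')$.

\textbf{Step 2: The limit in $L$.} As $L\to\infty$, $u_{K,L}$ decreases to a
function $u_K$ with
\begin{equation}\label{eq:sandwich}
u\mathbf1_K\le u_K\le u .
\end{equation}
The lower bound follows by taking $x'=x$. For the upper bound, suppose
$u_K(x)>0$. The maximizers $x'_L$ satisfy $u(x'_L)\ge u_K(x)$ and
$\delta(x,x'_L)\to0$. A limit point $x'\in K$ then has $x\preceq x'$, so
$u(x)\ge u(x')\ge u_K(x)$.

\textbf{Step 3: Measurable functions.} Apply the Lipschitz case to $u_{K,L}$ and
$w_{K,L}$, and let $L\to\infty$. Dominated convergence and \eqref{eq:sandwich}
give
\[
C_{u,w}(g_t)\ \ge\ C_{u_K,w_K}(g_t)\ \ge\ C_{u_K,w_K}(g_{t'})\ \ge\
\int(u\mathbf1_K)(x)\,(w\mathbf1_K)(g_{t'}\cdot x)\ud x .
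\]
By Lusin's theorem there is an increasing sequence of such sets $K$ whose union
has null complement. Monotone convergence proves the first assertion.

\textbf{Step 4: Almost $C^1$ functions.} Take a common set $\Omega$ for $u$ and
$w$, and let $K\subset\Omega$ be compact and invariant. We claim that $u_{K,L}=u$
on $K$ for large $L$. Write $u=\hat u\circ\lambda$, where $\hat u$ is $C^1$ on the
open set $\lambda(\Omega)$. Choose $\epsilon>0$ such that the closed
$\epsilon$-neighborhood of $\lambda(K)$ lies in $\lambda(\Omega)$, and let $L_0$
bound $\|\nabla\hat u\|$ on this neighborhood.

Let $x,x'\in K$ and $\delta=\delta(x,x')$. If $\delta\le\epsilon$, pick
$\gamma\in\Gamma$ with $\|\lambda(x')-\gamma-\lambda(x)\|=\delta$. Then
\[
u(x')\le\hat u(\lambda(x')-\gamma)\le u(x)+L_0\delta .
\]
If $\delta>\epsilon$, then $u(x')-L\delta\le0$ once $L\ge\epsilon^{-1}\max_Ku$.
This proves the claim, and the same holds for $w$.

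For large $L$, the quantity $\Lambda$ of the envelopes therefore equals that of
$(u,w)$ whenever $x$ and $g_s\cdot x$ lie in the interior $K^\circ$. It is
nonnegative elsewhere. Keeping this term in Step 3 adds
\[
\int_t^{t'}\kappa_s\iint\mathbf1_{K^\circ}(x)\,\mathbf1_{K^\circ}(g_s\cdot x)\,
\Lambda(a,h,g_s)\ud h\,\varpi(\mathrm da)\ud s
\]
to the lower bound. Letting $K^\circ$ increase to $\Omega$ gives
\eqref{eq:overlap} by monotone convergence.\qed

\section{Proof of Corollary~\ref{cor:kron}}\label{app:kron}

The two transports have the same Jacobian $c^{dn}$, and \eqref{eq:rep} holds for
any invertible linear transport. It thus suffices to compare overlaps. Replacing
$w$ by $w(c\,\cdot)$, we may assume $|\det A|=|\det B|=1$. We must show that
\begin{equation}\label{eq:kron}
\int u(x)\,w(AxB^\top)\ud x\le\int u(x)\,w(x)\ud x
\end{equation}
for unimodal $u$ and $w$.

\textbf{Step 1: Reduction to square matrices.} Let $U$ be a uniform $d\times n$
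matrix with orthonormal columns. The polar integration formula
\citep[Chapter 2]{muirhead} states that, for a constant $k>0$ and all $\Phi\ge0$,
\[
\int_{\R^{d\times n}}\Phi(x)\ud x=k\,\E\int_{\R^{n\times n}}\Phi(US)\,|\det S|^{d-n}\ud S .
\]
The functions $\tilde u(S)=k\,u(US)|\det S|^{d-n}$ and $\tilde w(S)=w(US)$ do not
depend on $U$, and they are unimodal in the $n\times n$ scale model. With
$T=(U^\top A^\top AU)^{1/2}$, the left side of \eqref{eq:kron} equals
$\E\int\tilde u(S)\,\tilde w(TSB^\top)\ud S$.

\textbf{Step 2: Moving $B$ to the left.} We use Gelfand's transposition trick.
Fix $T$, and let $O$ be uniform on $\Or(n)$. The function
$\phi(S)=\E_O\,\tilde w(TOS)$ depends only on the singular values of $S$. Like
$\tilde u$, it is therefore invariant under transposition. Hence
\[
\int\tilde u(S)\,\tilde w(TSB^\top)\ud S=\int\tilde u(S)\,\phi(SB^\top)\ud S
=\int\tilde u(S)\,\phi(BS)\ud S=\E_O\,C_{\tilde u,\tilde w}(TOB).
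\]
With $\gamma=(\det T)^{1/n}$, Theorem~\ref{thm:overlap} gives
\begin{equation}\label{eq:square}
C_{\tilde u,\tilde w}(TOB)\le C_{\tilde u,\tilde w}(\gamma I)=\int u(x)\,w(\gamma x)\ud x .
\end{equation}

\textbf{Step 3: Removing the random dilation.} If $n=d$, then $\gamma=1$ and we
are done. Let $n<d$. Apply the polar formula to both sides of
$\int e^{-\|Ax\|^2}\ud x=\int e^{-\|x\|^2}\ud x$, and substitute $S\mapsto T^{-1}S$
on the left. This gives $\E\gamma^{-dn}=\E(\det T)^{-d}=1$. The superlevel sets of
$u$ and $w$ are star-shaped. If two of them meet a ray in intervals of lengths
$\rho_1$ and $\rho_2$, Jensen's inequality gives
\[
\E\min(\rho_1^{dn},\gamma^{-dn}\rho_2^{dn})\le\min(\rho_1^{dn},\rho_2^{dn}).
\]
Integrating over rays and levels yields $\E\int u(x)w(\gamma x)\ud x\le\int uw$.
This proves \eqref{eq:kron}.

\textbf{Step 4: Equality.} Assume the strict hypotheses and equality of finite
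divergences. As in \eqref{eq:diff}, the two overlaps $C_{y,z}$ agree for almost
all $(y,z)$. So \eqref{eq:kron} is an equality between finite numbers for the
strictly unimodal functions $u=q_0/(1+q_0)$ and
$w=\tilde p(c\,\cdot)/(1+\tilde p(c\,\cdot))$. The corresponding $\tilde u$ and
$\tilde w$ are strictly unimodal too. By \eqref{eq:overlap} and (P1), equality in
\eqref{eq:square} forces $TOB$ to be $\gamma$ times an orthogonal matrix. This
holds for almost all $(U,O)$, and by continuity for all.

Thus $O^\top T^2O=\gamma^2(BB^\top)^{-1}$ for every $O$, so $T$ and $BB^\top$ are
scalar. Every compression of $A^\top A$ to an $n$-dimensional subspace is then
scalar. Since $n\ge2$, the matrix $A^\top A$ is scalar, and so is $AA^\top$.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $\vartheta(x)=\det x/\|x\|^3$ and $\chi=2+\sin(k\vartheta)$, for a large
integer $k$. Take $q_0\propto e^{-\psi}$ and $\tilde p\propto e^{-\varphi}$, with
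\[
\psi(x)=\|x\|^2\chi(x),\qquad\varphi(x)=\|x\|^2(4-\chi(x)).
\]
Both potentials are invariant, homogeneous of degree two, and smooth and positive
away from $0$. So they increase along rays and have Lipschitz gradients. The
function $J(\mu)=\mathrm{const}+\E_{q_0}\varphi(x+\mu)$ is $C^2$ and invariant.
The group $\SO(3)$ acts irreducibly on $\cX$, so $\nabla J(0)=0$ and
$\nabla^2J(0)$ is scalar. Integrating by parts and using $\ip{\nabla\chi}x=0$,
\[
\Delta J(0)=\E_{q_0}\ip{\nabla\psi}{\nabla\varphi}
=\E_{q_0}\big[4\|x\|^2\chi(4-\chi)\big]
-k^2\,\E_{q_0}\big[\|x\|^4\|\nabla\vartheta\|^2\cos^2(k\vartheta)\big].
\]
Uniformly in $k$, the density $q_0$ lies between constant multiples of
$e^{-3\|x\|^2}$ and $e^{-\|x\|^2}$. The first expectation is therefore bounded.
Since $\nabla\vartheta\ne0$ almost everywhere, the Riemann--Lebesgue lemma shows
that the second stays bounded away from zero as $k\to\infty$. Hence
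$\nabla^2J(0)$ is negative definite for large $k$.\qed

\end{document}
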